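# Sharp Diameter Thresholds for Closed Outer γ-Convex Sets in Normed Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a closed outer γ-convex set which affinely spans a normed linear space of dimension $n\ge2$. We prove that $M$ is infinite if $\operatorname{diam}M>2\gamma$. If $\operatorname{diam}M>3\gamma$, then $M$ is uncountable and is not covered by countably many flats of codimension three. If $\operatorname{diam}M>4\gamma$, then countably many flats of codimension two do not suffice either. For every norm, the constants $2$, $3$ and, when $n\ge3$, the constant $4$ and both codimensions are best possible. Above $3\gamma$, the set $M$ also has a compact subset of lower box dimension at least $n-3$. The same thresholds hold, and are sharp, for the sets of minimizers of lower semi-continuous outer γ-convex functions.

## 1. Introduction

Phu and An [7] introduced outer γ-convex sets in order to describe the level sets of a class of functions with the property

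$$(M_\gamma)\qquad\text{every }\gamma\text{-minimizer is global.}$$

Such a set need not contain the segment joining two of its points, but only a chain along this segment with steps at most $\gamma$. On a line, the set may therefore be discrete and arbitrarily long. We ask how far this remains possible for closed sets which are not collinear.

Subsequent work has compared outer γ-convex sets with their convex hulls [5] and studied the epigraphs of outer γ-convex functions [1]. The diameter of the set of minimizers was bounded in [6] under a strictness assumption. We know of no earlier lower bound for the cardinality or the dimension of these sets beyond what a single chain gives.

Let $\varphi(M)$ be the least $k\ge0$ such that $M$ is covered by countably many $k$-dimensional flats (affine subspaces). Thus $\varphi(M)=0$ means that $M$ is countable. Our main result (Proposition 4.2) is that, in any normed space of dimension $n\ge3$, the least value of $\varphi(M)$ among closed, affinely spanning, outer γ-convex sets with $\operatorname{diam}M>\Delta$ equals

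$$0\ \text{ for }\Delta<3\gamma,\qquad n-2\ \text{ for }3\gamma\le\Delta<4\gamma,\qquad n-1\ \text{ for }\Delta\ge4\gamma .$$

The closest earlier results come from discrete geometry. Borwein [2] proved theorems of Sylvester–Gallai type for countable compact sets, and the blocking of visibility in finite sets is studied in [4, 8]. These works concern incidences and numbers of points, whereas our question also involves lengths.

The planar case is settled in Sec. 2 by an argument on Cantor–Bendixson ranks. Sec. 3 gives the lower bounds in higher dimensions, Sec. 4 the matching examples, and Sec. 5 the consequences for minimizers.

## 2. Planar Sections

Throughout, $X$ is a real normed linear space, $\gamma>0$, and $x_\lambda:=(1-\lambda)x_0+\lambda x_1$.

**Definition 2.1** ([7]). *A set $M\subseteq X$ is outer γ-convex if any $x_0,x_1\in M$ admit numbers $0=\lambda_0\le\dots\le\lambda_k=1$ with $\|x_{\lambda_{i+1}}-x_{\lambda_i}\|\le\gamma$ and $x_{\lambda_i}\in M$.*

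Let $K$ be compact and outer γ-convex, and let $a,b\in K$ satisfy $L:=\|b-a\|>r\gamma$ for an integer $r\ge2$. Denote by $\ell$ the line through $a$ and $b$. The Hahn–Banach theorem gives a 1-Lipschitz affine function $t$ with $t(a)=0$ and $t(b)=L$. Choose disjoint closed intervals $W_1<\dots<W_r$ of length $\gamma$ in $]0,L[$, and put $K_j:=K\cap t^{-1}(W_j)$. A chain cannot jump over $W_j$, so

$$[x,x']\text{ meets }K_j\quad\text{if }x,x'\in K\text{ and }W_j\subseteq[t(x),t(x')].\tag{2.1}$$

If $x\in K\setminus\ell$, then $[a,x]$ meets $K_1$ or $[x,b]$ meets $K_r$. Joining the point so obtained to $b$ or to $a$, respectively, shows that

$$\text{each }K_j\text{ has a point in }\operatorname{aff}(\ell\cup\{x\})\setminus\ell .\tag{2.2}$$

In particular, $\operatorname{aff}(K_j\cup\{a,b\})=\operatorname{aff}K$.

The first threshold follows from a minimal distance argument, as in Kelly's proof of the Sylvester–Gallai theorem (see [3]).

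**Proposition 2.1.** *A finite non-collinear outer γ-convex set $K$ has diameter at most $2\gamma$.*

*Proof.* Otherwise take $r=2$, and let $p\in K_1\setminus\ell$ be nearest to $\ell$. Choose $q\in[p,b]\cap K_2$ and $p'\in[a,q]\cap K_1$. Then $0<\operatorname{dist}(p',\ell)<\operatorname{dist}(p,\ell)$, a contradiction. ■

For countable sets we need ordinals (see [9]). Every ordinal has a unique normal form $\omega^{\delta_1}+\dots+\omega^{\delta_m}$ with $m\ge 0$ and $\delta_1\ge\dots\ge\delta_m$. The *natural sum* $\alpha\oplus\beta$ is obtained by merging the two normal forms. It is the least ordinal exceeding all $\alpha'\oplus\beta$ with $\alpha'<\alpha$ and all $\alpha\oplus\beta'$ with $\beta'<\beta$. If $\alpha,\beta<\omega^\delta$, then $\alpha\oplus\beta<\omega^\delta$.

For compact $C\subset\mathbb R^2$, let $C^{(\alpha)}$ be the $\alpha$-th derived set, obtained by repeatedly removing isolated points and taking intersections at limit ordinals. The rank $\operatorname{rk}(x)$ of $x\in C$ is the ordinal $\alpha$ with $x\in C^{(\alpha)}\setminus C^{(\alpha+1)}$, or $\infty$ if there is none.

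**Definition 2.2.** *Let $\mathcal F$ be a family of lines. The sets $C_{\mathcal F}^{(\alpha)}$ and the rank $\operatorname{rk}_{\mathcal F}$ are defined in the same way, except that each step removes the points having a relative neighborhood contained in a line of $\mathcal F$.*

These sets are compact and depend monotonically on $C$. We identify a set of directions with the family of all lines having these directions. The next assertion is a variant of the classical formula for ranks in a product [10].

**Proposition 2.2.** *Let $U$ be an open set which meets no line of $\mathcal F\cap\mathcal G$. Then*

$$\operatorname{rk}(x)\le\operatorname{rk}_{\mathcal F}(x)\oplus\operatorname{rk}_{\mathcal G}(x)$$

*for all $x\in C\cap U$ at which the two ranks on the right differ from $\infty$.*

*Proof.* Call these ranks $\alpha$ and $\beta$, and use induction on $\alpha\oplus\beta$. In some open neighborhood $V\subseteq U$ of $x$, the sets $C_{\mathcal F}^{(\alpha)}$ and $C_{\mathcal G}^{(\beta)}$ lie on a line of $\mathcal F$ and on a line of $\mathcal G$, respectively. These lines meet only at $x$. Hence every other point of $C\cap V$ satisfies $\operatorname{rk}_{\mathcal F}\le\alpha$ and $\operatorname{rk}_{\mathcal G}\le\beta$, with at least one strict inequality. By induction its rank is less than $\alpha\oplus\beta$. Thus $\operatorname{rk}(x)\le\alpha\oplus\beta$. ■

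Call a direction *regular* for $(C,x,\alpha)$ if it belongs to an open set $I$ of directions with $x\in C_I^{(\alpha)}$.

**Proposition 2.3.** *If $x\in C^{(\alpha)}$, then all but finitely many directions are regular for $(C,x,\alpha)$.*

*Proof.* Let the normal form of $\alpha$ have $m$ terms, and let $I_1,\dots,I_N$, $N>m$, be disjoint open sets of directions. It suffices to show that $x\in C_{I_i}^{(\alpha)}$ for at least $N-m$ indices. We use induction on $m$, the case $m=0$ being trivial.

Split off the last term, $\alpha=\alpha_0+\omega^\delta$. By induction, $C^{(\alpha_0)}$ is covered by the compact sets

$$E_S:=\bigcap_{i\in S}C_{I_i}^{(\alpha_0)},\qquad S\subseteq\{1,\dots,N\},\quad |S|=N-m+1 .$$

Ordinary derived sets of every order commute with finite unions of closed sets. So $x\in E_S^{(\omega^\delta)}$ for some $S$. By Proposition 2.2, applied to $E_S$, at most one $i\in S$ satisfies $\operatorname{rk}_{I_i}(x)<\omega^\delta$ in $E_S$. For all other $i\in S$, monotonicity gives $x\in C_{I_i}^{(\alpha_0+\omega^\delta)}$. ■

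We will repeatedly use two consequences of compactness.

(a) If a sequence of segments converges to $[x,x']$, and each of them meets $C^{(\sigma)}$ outside $[x,x']$, then $[x,x']$ meets $C^{(\sigma+1)}$.

(b) If $\tau>0$ and a closed set meets $C^{(\sigma+1)}$ for every $\sigma<\tau$, then it meets $C^{(\tau)}$.

**Proposition 2.4.** *Let $P,Z,Q\subset\mathbb R^2$ be disjoint compact sets such that every segment from $P$ to $Q$ meets $Z$. Let $p\in P$ and $q\in Q$, and let $I,J$ be open sets of directions, both containing that of $[p,q]$.*

(i) *If $p\in P_I^{(\alpha)}$ and $q\in Q_J^{(\beta)}$, then $[p,q]$ meets $Z^{(\alpha\oplus\beta)}$.*

(ii) *If $p\in P^{(\alpha)}$ and $q\in Q_J^{(\beta+\xi)}$ with $\xi\ge1$, then $[p,q]$ meets $Z^{((\alpha\oplus\beta)+\xi)}$.*

*Proof.* (i) We use induction on $\alpha\oplus\beta$, the case $0$ being the hypothesis. Let $\sigma<\alpha\oplus\beta$. By symmetry, we may suppose that $\sigma\le\alpha'\oplus\beta$ with $\alpha'<\alpha$. Since $p\in P_I^{(\alpha'+1)}$, there are points $p_k\to p$ of $P_I^{(\alpha')}$ off the line $pq$. For large $k$, the direction of $[p_k,q]$ lies in $I\cap J$, so this segment meets $Z^{(\sigma)}$ by induction. Its only point in $[p,q]$ is $q\notin Z$. Now (a) and (b) apply.

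(ii) We use induction on $\xi$. Let $\xi'<\xi$. There are points $q_k\to q$ of $Q_J^{(\beta+\xi')}$ off the line $pq$. The directions of $[p,q_k]$ tend to that of $[p,q]$ and differ from it. For large $k$ they therefore belong to $J$ and, by Proposition 2.3, are regular for $(P,p,\alpha)$. Thus $[p,q_k]$ meets $Z^{((\alpha\oplus\beta)+\xi')}$, by (i) if $\xi'=0$ and by induction otherwise. Again (a) and (b) apply. ■

The next proposition is the main step. We use coordinates $(t,y)$ in $\mathbb R^2$ and call $\{y=0\}$ the axis.

**Proposition 2.5.** *Let $a=(0,0)$ and $b=(L,0)$. Let $P,Z,Q$ be non-empty compact sets such that, for all $p\in P$, $z\in Z$ and $q\in Q$,*

$$0<t(p)<t(z)<t(q)<L,$$

$$[a,z]\cap P\ne\emptyset,\qquad[z,b]\cap Q\ne\emptyset,\qquad[p,q]\cap Z\ne\emptyset .$$

*If $Z$ has a point off the axis, then it has uncountably many.*

*Proof.* Given $z\in Z$ off the axis, choose $p\in[a,z]\cap P$, $q\in[z,b]\cap Q$ and $z'\in[p,q]\cap Z$. Then $0<y(z')/y(z)\le\kappa$, where $\kappa<1$ does not depend on $z$. So

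$$Z_\varepsilon:=\{z\in Z:0<|y(z)|<\varepsilon\}\ne\emptyset\quad\text{for all }\varepsilon>0 .$$

Assume that $Z$ has only countably many points off the axis. None of them lies in a perfect subset of $Z$, so their ranks differ from $\infty$. Let $\operatorname{rk}_a$ and $\operatorname{rk}_b$ be the ranks in $Z$ associated with the families of lines through $a$ and through $b$. Both are at most $\operatorname{rk}$. The ordinals

$$\alpha^*:=\sup_{z\in Z_\varepsilon}(\operatorname{rk}_a(z)+1),\qquad\beta^*:=\sup_{z\in Z_\varepsilon}(\operatorname{rk}_b(z)+1)$$

can only decrease as $\varepsilon$ decreases. Hence they are constant on some interval $0<\varepsilon\le\varepsilon_0$, and we use these constant values.

Split off the last term of the normal form, $\beta^*=\beta+\omega^\delta$. By symmetry, we may suppose that the last exponent of $\alpha^*$ is at most $\delta$. Delete from $\alpha^*$ all terms with exponent less than $\delta$ or, if there are none, its last term. The resulting ordinal $\alpha$ satisfies $\alpha<\alpha^*\le\alpha+\omega^\delta$, and all exponents of $\alpha$ and $\beta$ are at least $\delta$.

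For $z\in Z_{\varepsilon_0}$, there are $\xi,\eta<\omega^\delta$ with $\operatorname{rk}_a(z)\le\alpha+\xi$ and $\operatorname{rk}_b(z)\le\beta+\eta$. The two families of lines share only the axis, so Proposition 2.2 yields

$$\operatorname{rk}(z)\le(\alpha\oplus\beta)+(\xi\oplus\eta)<(\alpha\oplus\beta)+\omega^\delta .\tag{2.3}$$

We now find a point violating (2.3). First observe that

$$\operatorname{rk}_a(z)\ge\tau\quad\text{implies}\quad[a,z]\cap P^{(\tau)}\ne\emptyset .\tag{2.4}$$

This holds for $\tau=0$. For $\sigma<\tau$, there are points $z_k\to z$ of $Z$ off the line $az$ with $\operatorname{rk}_a(z_k)\ge\sigma$. Since $a\notin P$, (2.4) follows by induction from (a) and (b). The same statement holds for $b$ and $Q$.

By (2.4) and $\alpha<\alpha^*$, there are $p_k\in P^{(\alpha)}$ with $0\ne y(p_k)\to0$. Likewise, for every $\sigma<\beta^*$, the set $Q^{(\sigma)}$ has points off the axis and arbitrarily near to it, so $Q^{(\sigma+1)}$ meets the axis. By (b), some $q\in Q^{(\beta^*)}$ lies on the axis.

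The slopes of $[p_k,q]$ are non-zero and tend to zero. By Proposition 2.3, we can fix $k$ such that $|y(p_k)|<\varepsilon_0$ and the direction of $[p_k,q]$ is regular for $(Q,q,\beta^*)$. Proposition 2.4(ii), with $\xi=\omega^\delta$, gives $z\in[p_k,q]\cap Z$ of rank at least $(\alpha\oplus\beta)+\omega^\delta$. As $z\ne q$, we have $z\in Z_{\varepsilon_0}$, contrary to (2.3). ■

Taking for $P,Z,Q$ the planar sections of $K_1,K_2,K_3$ and using (2.1)–(2.2), we obtain the following.

**Proposition 2.6.** *Let $K$ be compact and outer γ-convex, and let $\ell$ be the line through two points of $K$ at distance greater than $3\gamma$. For every $x\in K\setminus\ell$, the plane $\operatorname{aff}(\ell\cup\{x\})$ contains uncountably many points of $K\setminus\ell$.*

## 3. Lower Bounds in Higher Dimensions

Keep the notation of (2.1), with $r=3$ and $a=0$, and let $K$ span a space $X$ of dimension $n$. Let $\pi:X\to X/\ell\cong\mathbb R^{d}$, $d=n-1$, be the quotient map, and put $A:=\pi(K_2)$. This compact set spans $\mathbb R^d$ by (2.2).

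Given $z,z'\in K_2$, choose $p\in[a,z]\cap K_1$, then $q\in[z',b]\cap K_3$, and finally a point of $[p,q]\cap K_2$. Each of these points divides its segment in a ratio bounded away from $0$ and $1$. Hence there is $c\in\,]0,1/2[$ such that

$$0\in A,\quad\text{and any }u,v\in A\text{ admit }\lambda,\mu\in[c,1-c]\text{ with }\lambda u+\mu v\in A.\tag{3.1}$$

The next three propositions concern an arbitrary compact set $A\subset\mathbb R^d$ satisfying (3.1). This property passes to intersections with closed convex cones. Iterating it with $v=0$ shows that

$$\text{any }u\in A\text{ and }\rho\in\,]0,1]\text{ admit }\lambda\in[c\rho,\rho]\text{ with }\lambda u\in A.\tag{3.2}$$

**Proposition 3.1.** *If $e_1,e_2,e_3\in A$ are linearly independent, then $A$ meets uncountably many open rays from $0$ in $\operatorname{span}\{e_1,e_2,e_3\}\setminus\operatorname{span}\{e_1,e_2\}$.*

*Proof.* Intersect $A$ with the convex cone generated by the $e_i$, and use the corresponding coordinates $x_i\ge0$. Let $R:=\max_A(x_1+x_2)$ and $0<\rho<c^3/R^2$. Define

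$$\begin{aligned}
\tilde P&:=\{x\in A:x_1\ge c,\ c^4\rho\le x_2\le R\rho\},\\
\tilde Z&:=\{x\in A:x_1\ge c^2,\ x_2\ge c^2\},\\
\tilde Q&:=\{x\in A:x_2\ge c,\ c^4\rho\le x_1\le R\rho\}.
\end{aligned}$$

Scaling $z\in\tilde Z$ by (3.2) and then applying (3.1), we find a positive combination of $e_1$ and $z$ in $\tilde P$, and one of $e_2$ and $z$ in $\tilde Q$. By (3.1), any $p\in\tilde P$ and $q\in\tilde Q$ have a positive combination in $\tilde Z$. Combining $e_1$ with $e_3$, and the result with $e_2$, gives a point of $\tilde Z$ with $x_3>0$.

The central projection $x\mapsto(t,y):=(x_2,x_3)/(x_1+x_2)$ takes positive combinations of two points to the segment joining their images. We have $0<t\le R\rho/c<c^2/R$ on $\tilde P$ and $t\ge c^2/R$ on $\tilde Z$. Symmetric bounds hold for $1-t$ on $\tilde Q$ and $\tilde Z$. So Proposition 2.5, with $L=1$, applies to the three images. ■

**Proposition 3.2.** *Let $A$ span $\mathbb R^d$, $d\ge2$, and let $H$ be a linear hyperplane. Then $A\setminus H$ is not covered by countably many linear subspaces of dimension at most $d-2$.*

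*Proof.* The case $d=2$ is clear, and we proceed by induction. We may replace $H$ by a hyperplane which contains $A\cap H$ and is spanned by points of $A$. So let $e_1,\dots,e_d\in A$ be a basis with $H=\{x_d=0\}$.

By Proposition 3.1 for $e_1,e_2,e_d$, one of the functions $x_1/x_d$ and $x_2/x_d$, say the first, takes uncountably many values $s$ on $A\setminus H$. For each such $s$, the hyperplane $H_s:=\{x_1=sx_d\}$ is spanned by points of $A$. It meets $H$, and every other $H_{s'}$, in $E:=\{x_1=x_d=0\}$.

Suppose that countably many subspaces $V_i$ of dimension $d-2$ cover $A\setminus H$. We may omit those equal to $E$. The induction hypothesis for $(A\cap H_s)\setminus E$ shows that some $V_i\cap H_s$ has dimension $d-2$, that is, $V_i\subset H_s$. Since $V_i\ne E$, no index $i$ can serve two values of $s$. This is a contradiction. ■

The lower box dimension $\underline{\dim}_B A$ is $\liminf_{\rho\to0}\log N(\rho)/\log(1/\rho)$, where $N(\rho)$ is the largest size of a $\rho$-separated subset of $A$.

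**Proposition 3.3.** *If $A$ spans $\mathbb R^d$, then $\underline{\dim}_BA\ge d-2$.*

*Proof.* Let $d\ge3$. Choose a basis $e_1,\dots,e_d\in A$ and intersect $A$ with the non-negative orthant. Distances in this proof are Euclidean. Write $|x|:=\sum x_i$ and $\hat x:=x/|x|$, so that $\hat x$ lies in $S:=\operatorname{conv}\{e_1,\dots,e_d\}$.

By (3.2), any $u,v\in A\setminus\{0\}$ can be rescaled within $A$ so that $c\le|u|/|v|\le1/c$. Then (3.1) gives $w\in A$ with $\hat w=(1-\tau)\hat u+\tau\hat v$ and $c^2\le\tau/(1-\tau)\le c^{-2}$. Thus the closure of $\{\hat u:u\in A\setminus\{0\}\}$ contains a point strictly between any two of its points. It is therefore convex, and equals $S$.

Fix $\varepsilon\in\,]0,1[$. From every $s\in S$, some ball in $S$ of fixed radius, at distance bounded below, subtends a cap of fixed size in a sphere of dimension $d-2$. Choose a finite set $V\subset A\setminus\{0\}$ whose normalizations are sufficiently dense in $S$. Then, for some $c_1\in\,]0,1[$ depending only on $d$, every $s\in S$ admits $N:=\lceil c_1\varepsilon^{2-d}\rceil$ elements $v\in V$ such that the vectors $\hat v-s$ have length at least $c_1$ and their unit vectors are $\varepsilon$-separated.

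Choose $\rho_0\in\,]0,c]$ with $\rho_0\max_A|u|\le\min_V|v|$. Let $u\in A\setminus\{0\}$ and $0<\rho\le\rho_0$. Rescale each of the $N$ elements $v$ belonging to $s=\hat u$ to some $v'\in A$ with $c\rho|u|\le|v'|\le\rho|u|$. Applying (3.1) to $u$ and $v'$ gives $N$ *children* $w\in A$ of $u$ with

$$c|u|\le|w|\le|u|,\qquad\hat w=\hat u+\tau(\hat v-\hat u),\qquad c^2\rho\le\tau\le\rho/c .$$

The points $\hat w$ lie within $2\rho/c$ of $\hat u$ and are $c^2c_1\varepsilon\rho$-separated.

Put $q:=c^3c_1\varepsilon/16$ and $\rho_j:=q^j\rho_0$. Starting from $e_1$, form generation $j+1$ from generation $j$ with $\rho=\rho_j$. After normalization, all descendants of a point of generation $j+1$ stay within

$$\frac2c\sum_{i>j}\rho_i\le\frac{c^2c_1\varepsilon\rho_j}{4}$$

of that point. Hence the $N^k$ points $w$ of generation $k$ have $\rho_k$-separated normalizations, and $|w|\ge c^k$. Since $\|\hat w-\hat w'\|_2\le(1+\sqrt d)\|w-w'\|_2/|w|$, these points are $\rho_0(cq)^k/(1+\sqrt d)$-separated. Therefore

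$$\underline{\dim}_BA\ge\frac{\log N}{\log(1/(cq))},$$

and the right-hand side tends to $d-2$ as $\varepsilon\to0$. ■

We can now collect the lower bounds.

**Proposition 3.4.** *Let $M\subseteq X$ be outer γ-convex and relatively closed in some convex set. Suppose that $\dim\operatorname{aff}M\ge n$ for an integer $n\ge2$.*

(i) *If $\operatorname{diam}M>2\gamma$, then $M$ is infinite.*

(ii) *If $\operatorname{diam}M>3\gamma$, then $\varphi(M)\ge\max\{1,n-2\}$, and $M$ has a compact subset of lower box dimension at least $n-3$.*

(iii) *If $\operatorname{diam}M>4\gamma$, then $\varphi(M)\ge n-1$.*

*Proof.* Part (i) is Proposition 2.1. Choose $a,b\in M$ at distance greater than $3\gamma$ in (ii), or $4\gamma$ in (iii), and complete them by points of $M$ to the vertices of an $n$-simplex. The intersection $K$ of $M$ with this simplex is compact and outer γ-convex. We may suppose that $a=0$ and $X=\operatorname{aff}K$. By Proposition 2.6, $K$ is uncountable, which settles $n=2$.

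Let $n\ge3$. Proposition 3.3 for $A=\pi(K_2)$ gives the bound on the box dimension, since $\pi$ is Lipschitz. Proposition 3.2 gives that

$$K\text{ is not covered by countably many flats of dimension}\le n-2\text{ containing }\ell.\tag{3.3}$$

Now let countably many flats $F_i$ cover $K$, and let $\ell'$ be any line through two points of $K$ at distance greater than $3\gamma$. We claim that

$$K\text{ is covered by those flats }\operatorname{aff}(F_i\cup\ell')\text{ whose dimension is}\le\dim F_i+1.\tag{3.4}$$

Indeed, let $x\in K\setminus\ell'$. By Proposition 2.6, some $F_i$ contains two points off $\ell'$ of the plane $\Pi:=\operatorname{aff}(\ell'\cup\{x\})$. It thus contains a line of $\Pi$ other than $\ell'$. Hence $\operatorname{aff}(F_i\cup\ell')=\operatorname{aff}(F_i\cup\Pi)$, and this flat contains $x$ and has dimension at most $\dim F_i+1$.

If all $F_i$ had dimension at most $n-3$, then (3.4) with $\ell'=\ell$ would contradict (3.3). This proves (ii).

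For (iii), take $r=4$ in (2.1), and suppose that all $F_i$ have dimension $n-2$. Consider one with $a\notin F_i$. By (2.2), some $q\in K_4\cup\{b\}$ lies outside the hyperplane $\operatorname{aff}(F_i\cup\{a\})$. Since $\|q-a\|\ge t(q)>3\gamma$, we may use (3.4) with the line $\ell'$ through $a$ and $q$. It covers $K$ by countably many proper flats containing $\ell'$. None of these contains $F_i$, because $\operatorname{aff}(F_i\cup\ell')=X$. So $K\cap F_i$ is covered by countably many flats of dimension at most $n-3$. Using $K_1$, we get the same conclusion if $b\notin F_i$.

Consequently, $K$ has a countable cover by flats each of which has dimension at most $n-3$, or has dimension $n-2$ and contains $\ell$. Applying (3.4) to this cover with $\ell'=\ell$ contradicts (3.3). ■

Closedness cannot be dropped from the bounds on $\varphi$, since $\mathbb Q^n$ is outer γ-convex for every $\gamma>0$.

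## 4. Thin Outer γ-Convex Sets

We use the following criterion from [7, Proposition 2.5]: a closed set is outer γ-convex as soon as any two of its points at distance greater than $\gamma$ have a third one strictly between them.

**Proposition 4.1.** *Let $2\le n=\dim X<\infty$ and $\Delta>0$. There is a compact outer γ-convex set $M$ with $\operatorname{aff}M=X$ and $\operatorname{diam}M>\Delta$ which is*

(i) *finite, if $\Delta<2\gamma$;*

(ii) *countable and of box dimension zero, if $\Delta<3\gamma$;*

(iii) *a countable union of parallel $(n-2)$-dimensional parallelepipeds, if $\Delta<4\gamma$ and $n\ge3$;*

(iv) *contained in finitely many parallel hyperplanes, for arbitrary $\Delta$.*

*Proof.* Let $N=2,3,4$ in the first three cases, and let $N>\Delta/\gamma$ be an integer in the last. Choose $h>\Delta/N$, $\varepsilon\in\,]0,1/4[$ and $\gamma_0$ with $h(1+3\varepsilon)<\gamma_0<\gamma$. We construct a compact, affinely spanning set $G\subset[0,N]\times[0,1]^{n-1}$ which contains $(0,0),\dots,(N,0)$ and satisfies

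$$]x,x'[\,\cap\,G\ne\emptyset\quad\text{whenever the first coordinates of }x,x'\in G\text{ differ by more than }1+3\varepsilon.\tag{4.1}$$

Given $G$, take a basis $e,v_1,\dots,v_{n-1}$ of $X$ with $\|e\|=1$, and put

$$M:=T(G),\qquad T(t,y):=th\,e+\eta\sum_i y_iv_i .\tag{4.2}$$

For all small $\eta>0$, the criterion shows that $M$ is outer $\gamma_0$-convex. Moreover, $\operatorname{diam}M\ge Nh>\Delta$.

Let $e_i$ be the unit vectors of $\mathbb R^{n-1}$, and let $E:=\{0\}\cup\{2^{-k}e_i:k\ge0,\ 1\le i<n\}$. In cases (i), (ii) and (iv), respectively, take for $G$ the set

$$\begin{gathered}
\{(0,0),(2,0)\}\cup\big(\{1\}\times\{0,e_1,\dots,e_{n-1}\}\big),\\
\{(0,0),(3,0)\}\cup\big(\{1,2\}\times E\big),\\
\{0,1,\dots,N\}\times[0,1]^{n-1}.
\end{gathered}$$

The required properties are immediate. In the second case, one uses $\frac12E\subset E$ and the fact that $O(\log(1/\rho))$ balls of radius $\rho$ cover $E$.

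For (iii), put $\theta:=1-\varepsilon$ and define the countable compact sets

$$\Gamma:=\{0\}\cup\Big\{\frac1{\varepsilon k}:k\in\mathbb Z\setminus\{0\}\Big\},\qquad S_0:=\{0,1\},\qquad S_{j+1}:=(S_j+\Gamma)\cap[0,1],$$

$$A:=\{0\}\cup\{\theta^j(1,s):j\ge0,\ s\in S_j\}\subset\mathbb R^2 .$$

The sets $S_j$ increase with $j$. For $u,v\in A$ with $u\ne0$ and $v_1\le u_1$, and for $\nu\ge1$, the point $w:=(\nu u+v)/(\nu+1)$ satisfies

$$\frac{w_2}{w_1}-\frac{u_2}{u_1}=\frac{\kappa}{\nu+v_1/u_1},\qquad\kappa:=\frac{u_1v_2-u_2v_1}{u_1^2}\in[-1,1].\tag{4.3}$$

There are exactly one or two $\nu\in[1,1+\varepsilon|\kappa|]$ for which this difference lies in $\Gamma$. Indeed, if $\kappa=0$ there is only $\nu=1$, and otherwise the condition reads $\nu+v_1/u_1\in\varepsilon\kappa\mathbb Z$.

Let $B$ consist of $0$ and all points $w$ obtained with these values of $\nu$. Then $B$ is countable. It is also compact: along a convergent sequence of triples $(u,v,\nu)$, either $u\to0$ and hence $w\to0$, or all the defining conditions pass to the limit. Furthermore,

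$$\text{any }w\in A\cup B\text{ and }\lambda_0\in\,]0,1[\text{ admit }\lambda\in[\theta\lambda_0,\lambda_0]\text{ with }\lambda w\in A.\tag{4.4}$$

To see this for $w\ne0$, note that $w_1\le\theta^i$ and $w_2/w_1\in S_{i+1}$ for some $i\ge0$. Choose $\lambda$ in the given interval so that $\lambda w_1=\theta^j$ with $j\in\mathbb Z$. Then $j\ge i+1$, and so $\lambda w\in A$.

With $I_1:=[1-\varepsilon,1]$, $I_2:=[2-2\varepsilon,2+2\varepsilon]$, $I_3:=[3,3+\varepsilon]$ and $C:=[0,1]^{n-3}$, let $G$ be the union of the five layers

$$\{(0,0)\},\qquad I_1\times A\times C,\qquad I_2\times B\times C,\qquad I_3\times A\times C,\qquad\{(4,0)\},$$

together with the segment $[0,4]\times\{0\}$ if $n=3$, or more generally with the parallelepiped $[0,4]\times\{(0,0)\}\times C$ omitted. That is, only the five layers are used, and the two end points are counted as degenerate parallelepipeds.

It suffices to check (4.1) for non-adjacent layers. The point $(1,0)$ lies between the two ends. Between $(0,0)$ and a point with first coordinate $t\in I_2\cup I_3$, (4.4) with $\lambda_0=1/t$ gives a point of $I_1\times A\times C$. The end $(4,0)$ is symmetric.

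Finally, take one point over $I_1$ and one over $I_3$. By the construction of $B$, a convex combination with weights within $\varepsilon/4$ of $1/2$ has its planar component in $B$. (If both planar components vanish, use the midpoint.) Its first coordinate is within $\varepsilon/2+\varepsilon$ of $2$, so this point belongs to $I_2\times B\times C$. ■

Thus the set in (iii) consists of countably many parallel $(n-2)$-dimensional parallelepipeds and two single points, which is how (iii) is to be read. Propositions 3.4 and 4.1 together give the result announced in the introduction.

**Proposition 4.2.** *Let $2\le n=\dim X<\infty$ and $\Delta>0$. Among closed outer γ-convex sets $M$ with $\operatorname{aff}M=X$ and $\operatorname{diam}M>\Delta$,*

$$\min\varphi(M)=\begin{cases}0&\text{if }\Delta<3\gamma,\\ \max\{1,n-2\}&\text{if }3\gamma\le\Delta<4\gamma,\\ n-1&\text{if }\Delta\ge4\gamma.\end{cases}$$

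*The minimum is attained by a compact set. A finite set of this kind exists if and only if $\Delta<2\gamma$.*

## 5. Optimization Properties

Let $D\subseteq X$ be convex. A function $f:D\to\mathbb R$ is *outer γ-convex* if any $x_0,x_1\in D$ admit a chain as in Definition 2.1 along which

$$f(x_\lambda)\le(1-\lambda)f(x_0)+\lambda f(x_1).\tag{5.1}$$

The lower level sets of such a function are outer γ-convex [7, Proposition 3.2]. If $f$ is lower semi-continuous, they are also relatively closed in $D$. This gives the next assertion.

**Proposition 5.1.** *Let $f:D\to\mathbb R$ be lower semi-continuous and outer γ-convex. Then Proposition 3.4 applies to each non-collinear lower level set of $f$. In particular, if the set of global minimizers is not collinear, its diameter is at most $2\gamma$ when it is finite, and at most $3\gamma$ when it is countable.*

The thresholds do not improve for Lipschitz functions.

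**Proposition 5.2.** *Each set $M$ in Proposition 4.1 can be chosen to be the set of global minimizers of a 1-Lipschitz outer γ-convex function on a compact convex set.*

*Proof.* Take $M$ from (4.2), $D:=\operatorname{conv}M$ and $f:=\operatorname{dist}(\cdot,M)$. By [7, Proposition 3.3], a lower semi-continuous function is outer γ-convex if (5.1) holds for some $\lambda\in\,]0,1[$ whenever $\|x_0-x_1\|>\gamma$. Consider such a pair in $D$.

Suppose first that $f(x_0)+f(x_1)\le\gamma-\gamma_0$. Nearest points $m_0,m_1\in M$ then satisfy $\|m_0-m_1\|>\gamma_0$. Hence $m_\lambda\in M$ for some $\lambda\in\,]0,1[$, and $f(x_\lambda)\le\|x_\lambda-m_\lambda\|$ gives (5.1).

Otherwise write $x_i=T(t_i,y_i)$. For small $\eta$ we have $|t_0-t_1|>1+3\varepsilon$, so $(1-\lambda)t_0+\lambda t_1$ is an integer $j$ for some $\lambda\in[\varepsilon/N,1-\varepsilon/N]$. Since $T(j,0)\in M$, we get $f(x_\lambda)=O(\eta)$, uniformly in $x_0$ and $x_1$. The right-hand side of (5.1) is at least $\varepsilon(\gamma-\gamma_0)/N$. Thus (5.1) holds once $\eta$ is small enough. ■

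## 6. Concluding Remarks

Call two points of a set *mutually visible* if no point of the set lies strictly between them. By the criterion recalled in Sec. 4, the threshold $3\gamma$ can be stated without reference to $\gamma$. In a countable compact non-collinear set, the supremum of the distances between mutually visible points is at least one third of the diameter. The factor $1/3$ is optimal in every normed space of dimension at least two.

Proposition 4.2 is exact, but the corresponding questions for metric dimensions are not settled here. For compact outer γ-convex sets which span an $n$-dimensional space and have diameter greater than $3\gamma$, we only place the infimum of the lower box dimension between $n-3$ and $n-1$. For $n\ge3$, Proposition 4.1(iii) gives such sets of Hausdorff dimension $n-2$. We have proved no positive lower bound for the Hausdorff dimension, and it would be interesting to know whether its least value agrees with that of $\varphi$.
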